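# The Price of Universal Quantization in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a server averages model updates that many users describe with few bits. The users rarely know how the updates are structured, and therefore employ universal quantizers such as the dithered lattice scheme UVeQFed. We determine exactly what this ignorance costs. Suppose that the updates lie in an arbitrary bounded set, and that some scheme tailored to this set reaches a given mean-squared error with $R$ bits per parameter. In the limit of large models and many users, a single encoder that knows nothing about the set reaches the same error at every rate above
$$-\tfrac12\log_2\Big(1-\sqrt{1-2^{-2R}}\Big).$$
No universal encoders can guarantee this at a lower rate, even when the server knows the set. The optimal encoder is subtractive dithered lattice quantization followed by hashing. At high rates the price tends to the classical half bit of Ziv, Zamir and Feder. At low rates the required rate is of order $\sqrt R$, and it remains so if the error may grow by any fixed factor. We obtain the whole trade-off between excess rate and excess error. The proofs rest on a sharp information inequality for averaging and on sets whose structure is hidden from universal encoders.

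## I. Introduction

Federated learning trains a model by repeatedly averaging updates computed by remote users [1]. The uplink is narrow, so the updates must be quantized. A suitable quantizer has two properties. Its errors should cancel in the average, so that the error of the global model decays as $1/K$ with the number of users $K$. It should also work without a model of the updates.

Shlezinger, Chen, Eldar, Poor and Cui [2] obtained both properties with UVeQFed, which is based on subtractive dithered lattice quantization. They motivated this choice by the theory of universal quantization. By the results of Ziv [3] and of Zamir and Feder [4], [5], a good dithered lattice operates within half a bit per sample of the rate-distortion function of any source. Constant-gap bounds of this kind are also known with decoder side information [6] and for separately encoded sources [7]. A different form of universality, with respect to the distortion measure, is studied in [8].

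These results do not tell us whether UVeQFed is the right universal scheme for FL. Their benchmark is the reconstruction of individual vectors, which can be much easier than making errors cancel. They do not exclude a better universal encoder. Moreover, an additive half bit says little when the budget is a small fraction of a bit per parameter. Work on distributed mean estimation does address averaging, but for particular sets of inputs, such as a Euclidean ball [9], or vectors close to each other or to side information [10]–[12].

Here, we compare universal encoders with all tailored schemes, on all sets of updates, and solve the resulting minimax problem. We first bound the rate needed by a hashed version of UVeQFed. We then show that every tailored scheme certifies that this rate is small, which improves on the half-bit bound at every rate. Finally, we prove a matching converse for arbitrary universal encoders.

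Several ideas in the proofs are borrowed. The use of Fisher information with conditionally independent users comes from the CEO problem [13]; see also [14]. We combine it with the I-MMSE formula [15] and the single-crossing argument of [16]. Our hard sets are built from multiple-description codebooks like those of [17]. They are quantized by sampling from a convex combination, as in Maurey's method and in [18]. Their analysis uses soft covering with several codebooks, in the spirit of [19]. To our knowledge, the sharp inequality, the converse and the resulting formula are new.

Section II formulates the problem, and Section III describes the scheme. Section IV states the results, which are evaluated in Section V. Section VI concludes. The proofs appear in the appendix.

Rates are in nats unless bits are specified. The vector $g$ is standard Gaussian in $\mathbb R^m$ and independent of everything else, and $\gamma_s$ is the density of $\sqrt s\,g$. We write $\mathcal B_\rho=\{x\in\mathbb R^m:\|x\|^2\le m\rho\}$ and $\mathrm{mmse}(x|W)=\mathbb E\|x-\mathbb E[x|W]\|^2$. Finally,
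$$\varphi(a,b)=\frac{ab}{a+b}.$$
This operation is symmetric and associative. It is increasing, concave and subadditive in each argument.

## II. System Model

### A. Quantized Federated Averaging

We consider one aggregation round with equal weights. User $k\in\{1,\dots,K\}$ holds an update $h_k\in\mathbb R^m$. It sends a codeword $u_k=e_k(h_k,\omega)$ taking at most $e^{mR}$ values, where $R$ is the *rate* and $\omega$ is common randomness independent of the updates. The server computes an estimate $\hat h$ from $(u_1,\dots,u_K,\omega)$.

Prior knowledge is represented by a *class*, that is, a nonempty compact set $\mathcal H\subset\mathbb R^m$ containing the updates. Examples are bounded sets of sparse vectors or of low-rank matrices. The *distortion* of a scheme on $\mathcal H$ is
$$\sup_{h_1,\dots,h_K\in\mathcal H}\ \frac Km\,\mathbb E\Big\|\hat h-\frac1K\sum_{k=1}^K h_k\Big\|^2 .$$
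Distortion $D$ thus means a mean-squared error of $D/K$ per parameter.

### B. Problem Formulation

The design requirements proposed in [2] are the following.

- *A1.* One encoding rule serves all users.
- *A2.* The rule uses no prior knowledge of the updates.
- *A3.* Each user shares an independent random seed with the server.

Our benchmark is subject to none of them. A class is *$(R,P)$-compressible* for $K$ users if some scheme of rate $R$ has distortion at most $P$ on it. That scheme may be tailored to the class, and may use different encoders, biased quantizers, correlated randomness and joint decoding.

**Definition 1.** A rate $R'$ is *universally sufficient* for $(R,P,D)$ if the following holds for all $\rho,\epsilon>0$, all sufficiently large $K$, and all $m$ sufficiently large given $K$. There are encoders of rate $R'$ such that, for every $(R,P)$-compressible class $\mathcal H\subset\mathcal B_\rho$, some decoder attains distortion at most $D+\epsilon$ on $\mathcal H$.

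The encoders are therefore fixed before the class is chosen. We seek the infimum of the universally sufficient rates. Our scheme satisfies *A1–A3*, whereas our converse assumes only *A2*.

## III. Hashed UVeQFed

### A. Quantization Scheme

By a theorem of Rogers [20], $\mathbb R^m$ has a lattice covering by balls whose density is at most polynomial in $m$. Scale such a lattice $\mathcal L$ to have covering radius $\sqrt{mD}$. Its Voronoi cell $\mathcal P_0$ then satisfies
$$\mathcal P_0\subset\mathcal B_D,\qquad \mathrm{vol}(\mathcal P_0)\ge(2\pi eD)^{m/2}e^{-\kappa_m},\qquad \kappa_m=O(\log m).\tag{1}$$

**Encoder.** At rate $R'$, user $k$ performs three steps.

-  *E1. Dithering:* It draws $z_k$ uniformly from $\mathcal P_0$, using its seed.
-  *E2. Quantization:* It finds the lattice point $\lambda_k$ nearest to $h_k+z_k$.
-  *E3. Hashing:* Its seed assigns to the lattice points independent uniform labels from a set of size $\lfloor e^{mR'}\rfloor$. The user sends the label of $\lambda_k$.

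The decoder depends on the class through
$$C(\mathcal H,D)=\frac1m\max I\big(x;x+\sqrt D\,g\big),$$
where the maximum is over all laws of $x$ on $\mathcal H$. For a maximizing law, let
$$\psi(y)=-\log\mathbb E\,e^{-\|y-x\|^2/(2D)}.$$
Fix $C_0$ with $C(\mathcal H,D)\le C_0<R'$, set $C_1=(C_0+R')/2$, and define
$$\mathcal S(\mathcal H)=\Big\{y:\ \psi(y)\le m\big(C_1+\tfrac12\big),\ \ \|y\|\le\sqrt m\,(\sqrt\rho+\sqrt D)\Big\}.$$

**Decoder.** We allow the server to know only that all updates lie in the same one of $N$ classes $\mathcal H_1,\dots,\mathcal H_N\subset\mathcal B_\rho$.

-  *D1. Matching:* A *match* for user $k$ and class $\mathcal H_i$ is a lattice point $\lambda$ that carries the received label and satisfies $\lambda-z_k\in\mathcal S(\mathcal H_i)$.
-  *D2. Selection:* The server takes the first class in which every user has a match, and picks one match $\hat\lambda_k$ per user. If there is no such class, it outputs zero.
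-  *D3. Dither subtraction and averaging:* Otherwise, it outputs $\frac1K\sum_k(\hat\lambda_k-z_k)$.

### B. Discussion

Steps *E1*, *E2* and *D3* are those of UVeQFed, with lattice dimension $m$ and without normalization. Hashing replaces entropy coding, so that only the server uses the structure of the updates. This is the usual Slepian–Wolf binning, and a related coloring of lattice points appears in [10]. We make no claim of computational efficiency.

## IV. Performance Analysis

For $R\ge0$ and $P,D>0$, define
$$\Phi(R;P,D)=\frac12\log\Big(1+\frac QD\Big),\quad\text{where }Q\ge0\text{ solves }\ \frac{Q^2}{(Q+P)(Q+D)}=1-e^{-2R}.\tag{2}$$
The solution is unique, and $\Phi$ is continuous and increasing in $R$.

### A. Quantization Error Bound

We first show that the scheme works at every rate above $C(\mathcal H,D)$.

**Theorem 1.** *For $0\le C_0<R'$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $K\le e^{cm}$, and let $\mathcal H_1,\dots,\mathcal H_N\subset\mathcal B_\rho$ satisfy $C(\mathcal H_i,D)\le C_0$. Then the distortion $\Delta$ of hashed UVeQFed on each of these classes obeys*
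$$\sqrt\Delta\le\sqrt D+2(\sqrt\rho+\sqrt D)\left(\frac1{\sqrt K}\Big\lceil\frac{\log N}{2cm}\Big\rceil+2e^{-cm/2}\right).$$

*Proof:* See Appendix A.

The server thus loses nothing asymptotically by not knowing the class, provided that $\log N=o(m\sqrt K)$. For instance, suppose that bounded updates lie within distance $\sigma\sqrt m$ of an unknown common vector. A family of $e^{O(m)}$ slightly larger balls covers all possibilities, so any rate above $\frac12\log(1+\sigma^2/D)$ suffices. Gains from distributed source coding, which [2] set aside because of *A1–A2*, are therefore compatible with those requirements.

### B. A Bound for All Tailored Schemes

The next result holds for every dimension and every number of users.

**Theorem 2.** *If $\mathcal H$ is $(R,P)$-compressible for $K$ users, then for every $D>0$,*
$$C(\mathcal H,D)\le\Phi(R+\eta_K;P,D),\qquad \eta_K=\frac1{2K}\log\Big(1+\frac{KP}D\Big).$$

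*Proof:* See Appendix B.

The correction $\eta_K$ vanishes as $K$ grows, and some such correction is necessary. For $K=1$ the ball $\mathcal B_P$ needs no bits, although $C(\mathcal B_P,D)=\frac12\log(1+P/D)$.

The same argument gives an inequality for unbiased quantization of an arbitrary random source.

**Corollary 1.** *Let $x\in\mathbb R^m$ have a finite second moment. If $\mathbb E[y|x]=x$ and $\mathbb E\|y-x\|^2\le mP$, then*
$$\frac1m I\big(x;x+\sqrt D\,g\big)\le\Phi\Big(\frac1mI(x;y);P,D\Big).\tag{3}$$
*No smaller nondecreasing function can replace $\Phi$ in all dimensions. In addition,*
$$\frac1{2P}\int_0^{2P}I\big(x;x+\sqrt t\,g\big)\,dt\le I(x;y)+m\Big(\frac12\log3-\frac14\Big).\tag{4}$$

*Proof:* See Appendix D.

### C. A Converse for All Universal Encoders

One might hope that some other universal encoder exploits hidden structure better than a dithered lattice. This is impossible in the worst case.

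**Theorem 3.** *Let $R,P,D>0$ and $0\le R'<\Phi(R;P,D)$. There are $\rho,\epsilon>0$, $K_0$ and $m_0$ with the following property. For all $K\ge K_0$, all $m\ge m_0$ and any $K$ encoders of rate $R'$, there is a finite class $\mathcal H\subset\mathcal B_\rho$ such that:*

1. *a tailored unbiased quantizer of rate $R$, used with independent seeds and plain averaging, has distortion at most $P$ on $\mathcal H$;*
2. *with the given encoders, every decoder has distortion greater than $D+\epsilon$ on $\mathcal H$.*

*Proof:* See Appendix C.

Each element of the hard class is an average of several codewords. A tailored user describes a random subset of these codewords, and the resulting errors cancel at the server. A universal user cannot identify them. Below rate $\Phi$, knowing the codebooks is then asymptotically of no use to the server.

### D. The Price of Universality

We can now state the main result.

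**Theorem 4.** *For all $R,P,D>0$, the infimum of the universally sufficient rates is $\Phi(R;P,D)$, and hashed UVeQFed achieves every larger rate. In particular,*
$$\Phi(R;P,P)=-\tfrac12\log\Big(1-\sqrt{1-e^{-2R}}\Big).$$

*Proof:* If $R'>\Phi(R;P,D)$, then $C_0=\Phi(R+\eta_K;P,D)$ is smaller than $R'$ for large $K$. Apply Theorem 2, and then Theorem 1 with $N=1$. Theorem 3 excludes every $R'<\Phi(R;P,D)$. The closed form follows from (2). ∎

Expanding (2) at its two extremes gives
$$\Phi-R\ \longrightarrow\ \tfrac12\log\Big(1+\frac PD\Big)\quad(R\to\infty),\qquad\qquad \Phi\sim\sqrt{\frac{PR}{2D}}\quad(R\to0).$$
For $D=P$ the first limit is half a bit. The classical gap is thus unavoidable at high rates, even against unbiased competitors. The second relation shows that universality is expensive under aggressive compression: the ratio $\Phi/R$ is unbounded, whatever fixed loss $D/P$ in accuracy is tolerated.

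## V. Numerical Evaluations

The table evaluates (2) and compares it with the constant-gap guarantee $R+\frac12\log_2(1+P/D)$ that follows from the approach of [4]. All entries are in bits per parameter.

| Tailored rate $R$ | 0.001 | 0.01 | 0.1 | 1 | 2 |
|---|---|---|---|---|---|
| $\Phi$, for $D=P$ | 0.027 | 0.090 | 0.322 | 1.450 | 2.488 |
| Constant gap, $D=P$ | 0.501 | 0.510 | 0.600 | 1.500 | 2.500 |
| $\Phi$, for $D=4P$ | 0.014 | 0.048 | 0.193 | 1.152 | 2.159 |
| Constant gap, $D=4P$ | 0.162 | 0.171 | 0.261 | 1.161 | 2.161 |

At $R=0.01$ and equal accuracy, a universal encoder needs nine times the tailored rate in the worst case. The constant-gap bound guarantees only a factor of 51.

## VI. Conclusions

We have characterized the minimax rate of universal quantization for federated averaging with large models and many users. Subtractive dithered lattice quantization with hashing attains it at every rate and for every ratio of distortions.

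The converse uses fixed-length codewords, as in the model of [2], and it does not cover constraints on the average length. Indeed, (4) shows that randomizing the noise level reduces the high-rate gap in mutual information, against unbiased quantizers, from $0.5$ bit to at most $0.432$ bit. We leave open the exact price under an average-length constraint, as well as its value for each fixed $K$.

## Appendix

### A. Proof of Theorem 1

Let $y_k=\lambda_k-z_k$. The errors $y_k-h_k$ are independent and uniform on $\mathcal P_0$ [5]. They have mean zero and squared norm at most $mD$, so
$$\frac Km\,\mathbb E\Big\|\frac1K\sum_k(y_k-h_k)\Big\|^2\le D.\tag{5}$$
By (1), their density is at most $e^{\kappa_m}\gamma_D$ everywhere.

*Missing the true point.* The capacity-achieving output density of a class is $q=(2\pi D)^{-m/2}e^{-\psi}$. By the redundancy-capacity theorem [21],
$$\mathrm{KL}\big(\gamma_D(\cdot-h)\,\big\|\,q\big)\le mC(\mathcal H,D)\quad\text{for all }h\in\mathcal H.$$
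Hence $\mathbb E\,\psi(h+\sqrt D\,g)\le m(C_0+\frac12)$.

Let $P_{x|y}$ be the posterior of the capacity-achieving input given the output $y$. Then $\nabla\psi(y)=\mathbb E[y-x|y]/D$, and
$$\psi(y)=\frac{\mathbb E[\|y-x\|^2\,|\,y]}{2D}+\mathrm{KL}(P_{x|y}\|P_x)\ge\frac D2\|\nabla\psi(y)\|^2.$$
It follows that $\sqrt{\psi(h+\sqrt D\,g)}$ is a $2^{-1/2}$-Lipschitz function of $g$. Such a function exceeds its mean by $\tau$ with probability at most $e^{-\tau^2}$ [22, Thm. 5.6]. For $h_k\in\mathcal H$ we obtain
$$\Pr\big(y_k\notin\mathcal S(\mathcal H)\big)\le\exp\Big(\kappa_m-m\Big(\sqrt{C_1+\tfrac12}-\sqrt{C_0+\tfrac12}\Big)^2\Big).\tag{6}$$

*False matches.* Since $q$ integrates to one, $\mathrm{vol}\,\mathcal S(\mathcal H)\le(2\pi eD)^{m/2}e^{mC_1}$. The expected number of points of $\mathcal L-z_k$ in $\mathcal S(\mathcal H)$ is this volume divided by $\mathrm{vol}(\mathcal P_0)$. For a fixed class, user $k$ therefore has a match other than $\lambda_k$ with probability at most
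$$e^{mC_1+\kappa_m}/\lfloor e^{mR'}\rfloor.\tag{7}$$

Choose $c>0$ so that (6) and (7) are at most $e^{-3cm}$ for large $m$. The probability that some $\lambda_k$ is not a match in the true class is at most $e^{-2cm}$.

Let $s=1+\lceil\log N/(2cm)\rceil$. By independence of the seeds, the probability that some class has $s$ users with false matches is at most
$$N(Ke^{-3cm})^s\le e^{-2cm}.$$
Outside these two events a class is selected, and at most $s-1$ users are decoded incorrectly.

All true and decoded vectors have norm at most $\sqrt m(\sqrt\rho+\sqrt D)$. Thus $\|\hat h-\frac1K\sum_k y_k\|$ never exceeds $2\sqrt m(\sqrt\rho+\sqrt D)$, and outside the two events it is at most $(s-1)/K$ times this bound. The theorem follows from (5), Minkowski's inequality and $\sqrt{2Ke^{-2cm}}\le2e^{-cm/2}$. ∎

### B. Proof of Theorem 2

For a random vector $x$ independent of $\omega$, write $\theta_t=x+\sqrt t\,g$ and
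$$\alpha(t)=\frac1m\mathrm{mmse}(x|\theta_t),\qquad \beta(t)=\frac1{Km}\sum_k\mathrm{mmse}\big(x\,|\,\theta_t,e_k(x,\omega),\omega\big).$$
The following lemma drives both Theorem 2 and Theorem 3.

**Lemma 1.** *Let $x$ have finite support in $\mathcal H$. If the encoders $e_k$ admit a decoder with distortion at most $P$ on $\mathcal H$, then for all $t>0$,*
$$\beta(t)\le\varphi\big(\alpha(t)+t/K,\;P\big).$$

*Proof:* Fix $t$. Draw $\theta$ with the law of $\theta_t$, and then draw $x_1,\dots,x_K$ independently from the posterior of $x$ given $\theta$. Use them as the updates, and let $u=(u_1,\dots,u_K)$. Define
$$\hat x=\mathbb E[x_k|\theta],\qquad \tilde x_k=\mathbb E[x_k|\theta,u_k,\omega],\qquad b=K\hat h-\sum_k\tilde x_k.$$
Given $(\theta,u,\omega)$, the $x_k$ are independent with means $\tilde x_k$. Therefore
$$KmP\ge\mathbb E\Big\|K\hat h-\sum_kx_k\Big\|^2=\mathbb E\|b\|^2+Km\beta.\tag{8}$$

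Differentiating the Gaussian likelihood gives the score
$$\zeta=\nabla_\theta\log p(\theta,u|\omega)=\frac1t\Big(\hat x-\theta+\sum_k(\tilde x_k-\hat x)\Big).$$
Given $(\theta,\omega)$, the vectors $\tilde x_k-\hat x$ are independent and centered. Hence
$$t^2\,\mathbb E\|\zeta\|^2=m(t-\alpha)+Km(\alpha-\beta)\le Km(a-\beta),\qquad a=\alpha+t/K.\tag{9}$$

For fixed $(u,\omega)$, the estimate $\hat h$ does not depend on $\theta$. The Jacobian of $\tilde x_k$ with respect to $\theta$ is $\mathrm{Cov}(x_k|\theta,u_k,\omega)/t$. Thus $b$ is smooth and bounded in $\theta$, while $p(\theta,u|\omega)$ has Gaussian tails. Integration by parts yields
$$\mathbb E\langle b,\zeta\rangle=-\mathbb E\,\mathrm{div}_\theta\, b=Km\beta/t.$$
By Cauchy–Schwarz, (8) and (9), we have $\beta^2\le(P-\beta)(a-\beta)$. This is equivalent to $\beta\le\varphi(a,P)$. ∎

Let $\chi(a)=a-\varphi(a,P)=a^2/(a+P)$, which is convex. We use the I-MMSE formula [15] and its Gaussian case:
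$$\frac1mI(x;\theta_D)=\int_D^\infty\frac{\alpha(t)}{2t^2}\,dt,\qquad \int_D^\infty\frac{\varphi(t,Q)}{2t^2}\,dt=\frac12\log\Big(1+\frac QD\Big).\tag{10}$$

**Lemma 2.** *If $x$ has a finite second moment and $\int_D^\infty\frac{\chi(\alpha(t))}{2t^2}\,dt\le R$, then $I(x;\theta_D)\le m\,\Phi(R;P,D)$.*

*Proof:* Define $Q$ by $I(x;\theta_D)=\frac m2\log(1+Q/D)$, and let $\alpha_0(t)=\varphi(t,Q)$.

The Fisher information of $\theta_t$ is $J(\theta_t)=m(t-\alpha(t))/t^2$. Equivalently, $\alpha(t)=\varphi(t,Q(t))$ with $Q(t)=m/J(\theta_t)-t$. Stam's inequality states that $1/J(v+w)\ge1/J(v)+1/J(w)$ for independent vectors [23]. It shows that $Q(t)$ is nondecreasing. Consequently, for some $t_0\in[D,\infty]$, we have $\alpha\le\alpha_0$ on $(D,t_0)$ and $\alpha\ge\alpha_0$ on $(t_0,\infty)$.

The function $\chi'(\alpha_0(t))$ is nondecreasing. With $\alpha_0(\infty)=Q$, convexity therefore gives
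$$\chi(\alpha)-\chi(\alpha_0)\ge\chi'(\alpha_0)(\alpha-\alpha_0)\ge\chi'\big(\alpha_0(t_0)\big)(\alpha-\alpha_0).$$
By (10), the last expression integrates to zero against $dt/(2t^2)$. Since $\chi(\alpha_0(t))=\varphi(t,Q)-\varphi(t,\varphi(Q,P))$, we obtain
$$R\ge\int_D^\infty\frac{\chi(\alpha_0(t))}{2t^2}\,dt=\frac12\log\frac{Q+D}{\varphi(Q,P)+D}.$$
This rearranges to $Q^2/((Q+P)(Q+D))\le1-e^{-2R}$, and the claim follows from (2). ∎

To prove the theorem, let $x$ have finite support in $\mathcal H$ and put $u_k=e_k(x,\omega)$. Then
$$mR\ge I(\theta_D;u_k|\omega)=I(x;\theta_D)-I(x;\theta_D|u_k,\omega).$$
Apply (10) to both terms and average over $k$. This gives
$$R\ge\int_D^\infty\frac{\alpha(t)-\beta(t)}{2t^2}\,dt.$$
Lemma 1 and subadditivity imply $\beta\le\varphi(\alpha,P)+\frac1K\varphi(t,KP)$. By (10), the last term integrates to $\eta_K$. Lemma 2 therefore applies with $R+\eta_K$ in place of $R$.

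Finally, finitely supported laws are weakly dense, and mutual information is lower semicontinuous. Taking the supremum over such laws proves the theorem. ∎

### C. Proof of Theorem 3

All limits below are as $m\to\infty$.

#### 1) Choice of parameters

Choose $Q$ slightly below the solution of (2), so that $R'<\frac12\log(1+Q/D)$ still holds. Put $d_0=\varphi(Q,D)$. The two conditions on $Q$ read
$$d_0<Qe^{-2R'},\qquad \frac12\log\frac{Q+P}{d_0+P}<R.$$
Fix a large $t$, and then $\epsilon$ and $K_0$, such that
$$d_1:=\varphi(t,Q)e^{-2R'}>\varphi(Q+t/K_0,\;D+\epsilon)>d_0.\tag{11}$$

For integers $1\le j\le n$, define
$$P_j=d_0\Big(\frac nj-1\Big),\qquad R_j=\frac12\log\frac{Q+P_j}{d_0+P_j}=\frac12\log\Big(1+\frac{j(Q-d_0)}{nd_0}\Big).$$
By density of the rationals, we can fix $n$ and $j_0$ with $P_{j_0}<P$ and $R_{j_0}<R$.

#### 2) A Gaussian model

Let $o_i=v+w_i$ for $i=1,\dots,n$, where $v\sim\gamma_{Q-d_0}$ and the $w_i\sim\gamma_{nd_0}$ are all independent. Write $o=(o_1,\dots,o_n)$. For a set $S$ of $j\ge1$ indices, define
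$$x=\frac1n\sum_{i=1}^no_i,\qquad y_S=\frac1j\sum_{i\in S}o_i,\qquad \ell_S=\log\frac{p(o_S)}{\prod_{i\in S}p(o_i)}.$$
A covariance computation shows that $x\sim\gamma_Q$, and that $y_S-x$ is independent of $x$ with covariance $P_jI$. It also shows that $(o_i-y_S)_{i\in S}$ is independent of $(x,y_S)$.

For each coordinate, the covariance matrix of $o_S$ has determinant $(nd_0)^je^{2R_j}$. The law of large numbers thus gives
$$\ell_S/m\to jR_1-R_j\quad\text{in probability}.\tag{12}$$

Fix any sequence of deterministic encoders $e$ of rate $R'$, and let
$$W=(\theta,u),\qquad\theta=x+\sqrt t\,g,\qquad u=e(x).$$
Because the sequence is arbitrary, the limits proved below are uniform over encoders.

Given $\theta$, the vector $x$ is Gaussian with covariance $\varphi(t,Q)I$. The Gaussian rate-distortion bound gives
$$\mathrm{mmse}(x|W)\ge md_1.\tag{13}$$
Also, $p(x|W)=p(x|\theta)/p(u|\theta)$, and $\Pr\big(p(u|\theta)<e^{-m(R'+\delta)}\big)\le e^{-m\delta}$ for every $\delta>0$. Hence, for every $0<d<d_1$,
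$$\Pr\big(p(x|W)\le(2\pi ed)^{-m/2}\big)\to1.\tag{14}$$

**Lemma 3.** *For every $0<d<d_1$ and every $S$ of size $j\ge1$,*
$$\Pr\big(p(y_S|W)\le(2\pi e(d+P_j))^{-m/2}\big)\to1.$$

The proof is deferred to Step 6. Let $M=\lceil e^{mR_1}\rceil$ and
$$L_S=\frac{p(o_S|W)}{\prod_{i\in S}p(o_i)}=e^{\ell_S}\,\frac{p(y_S|W)}{\gamma_{Q+P_j}(y_S)}.$$
Take $d\in(d_0,d_1)$. By (12) and Lemma 3, with probability tending to one,
$$\frac1m\log\frac{L_S}{M^j}\le\frac12\log\frac{d_0+P_j}{d+P_j}+o(1).$$
The logarithm on the right is negative. Therefore
$$L_S/M^{|S|}\to0\ \text{ in probability, for every nonempty }S.\tag{15}$$

#### 3) Hiding the tuple in codebooks

Form $n$ codebooks of $M$ words each. In codebook $i$, put $o_i$ at a uniformly random position, and fill the other positions with independent draws from the marginal law of $o_i$. Denote the collection of codebooks by $B$.

**Lemma 4.** *The law of $B$ is within total variation distance $o(1)$ of the law under which all words are independent. Moreover,*
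$$\mathrm{mmse}(x|W,B)\ge m(d_1-o(1)).$$

The proof is deferred to Step 6.

#### 4) The class and its tailored quantizer

Fix $0<\delta<R-R_{j_0}$. For $|S|=j_0$, call a subtuple $o_S$ *listed* if $\ell_S\ge m(j_0R_1-R_{j_0}-\delta)$. Call a full tuple *typical* if $\|x\|^2\le2mQ$ and, for every $S$ of size $j_0$, the subtuple $o_S$ is listed and $\|y_S-x\|^2\le mP$. The hidden tuple is typical with probability tending to one.

Let $\mathcal H(B)$ be the set of averages of all typical tuples formed with one word from each codebook. It is a finite subset of $\mathcal B_\rho$, with $\rho=2Q$.

Call $B$ *good* if it contains at most $e^{mR}$ listed subtuples for each $S$ of size $j_0$. For independent words we have $\mathbb E\,e^{\ell_S}=1$. By Markov's inequality, the expected number of listed subtuples is then at most
$$M^{j_0}e^{-m(j_0R_1-R_{j_0}-\delta)}\le2^{j_0}e^{m(R_{j_0}+\delta)}.$$
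Another use of Markov's inequality, together with Lemma 4, shows that $B$ is good with probability tending to one.

For a good $B$, fix a typical tuple representing each $h\in\mathcal H(B)$. A user holding $h$ draws a uniform set $S$ of size $j_0$ from its seed, and sends the index of the corresponding listed subtuple. The server recovers $y_S$, which satisfies $\mathbb E\,y_S=h$ and $\|y_S-h\|^2\le mP$. Averaging these independent estimates gives distortion at most $P$. Thus the first claim holds for every good $B$ with $\mathcal H(B)$ nonempty.

#### 5) Failure of the universal encoders

Condition on the event that the hidden tuple is typical and $B$ is good, and mark the resulting quantities with a prime. This event has probability $1-o(1)$ and is independent of $g$. Under the conditioned law, $x\in\mathcal H(B)$. We claim that
$$\mathbb E'\|x\|^2\le m(Q+o(1)),\qquad\mathrm{mmse}'(x|W,B)\ge m(d_1-o(1)).\tag{16}$$
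The first bound is immediate. For the second, the optimal estimator under the conditioned law can be taken to have values in $\mathcal B_{2Q}$. Under the original law, its error is then at most $\mathrm{mmse}'(x|W,B)+o(m)$, and Lemma 4 applies.

Now take the given encoders $e_k$, with $\omega$ independent of this construction. Suppose that every nonempty $\mathcal H(B)$ with $B$ good admits a decoder of distortion at most $D+\epsilon$. Apply Lemma 1 to the conditioned law of $x$ given $B$:
$$\beta_B(t)\le\varphi\big(\alpha_B(t)+t/K,\;D+\epsilon\big).$$
The bounds (16) hold uniformly over the encoders $e_k(\cdot,\omega)$. They give $\mathbb E'\beta_B(t)\ge d_1-o(1)$ and $\mathbb E'\alpha_B(t)\le Q+o(1)$. By concavity, for every $K\ge K_0$,
$$d_1-o(1)\le\varphi\big(Q+t/K_0+o(1),\;D+\epsilon\big).$$
This contradicts (11) once $m\ge m_0$, where $m_0$ does not depend on $K$ or on the encoders. Some good $B$ therefore satisfies both claims. ∎

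#### 6) Deferred proofs

*Proof of Lemma 3:* For $j=n$ the claim is (14), so assume $P_j>0$. For a density $f$ on $\mathbb R^m$ and $r>1$, let $N_r(f)=(\int f^r)^{-2/(m(r-1))}$. The Rényi entropy power inequality of Bobkov and Marsiglietti [24] states that
$$N_r(f*f')^{(r+1)/2}\ge N_r(f)^{(r+1)/2}+N_r(f')^{(r+1)/2}.$$

Choose $d<d'<d''<d_1$. Given $W$, write $p(\cdot|W)=f_1+f_2$, where $f_1$ is the restriction of this density to the set on which it is at most $(2\pi ed'')^{-m/2}$. By (14), $\nu=\int f_1$ tends to one in probability. Let $G_i=f_i*\gamma_{P_j}$, so that $G_1+G_2$ is the conditional density of $y_S$.

When $\nu\ge\frac12$, we have $N_r(f_1/\nu)\ge2^{-2/m}\,2\pi ed''$. Also, $N_r(\gamma_{P_j})=2\pi P_jr^{1/(r-1)}$ tends to $2\pi eP_j$ as $r\downarrow1$. For a fixed $r$ close to one and all large $m$, the inequality therefore yields
$$\int G_1^r\le\big(2\pi e(d'+P_j)\big)^{-m(r-1)/2}.$$
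With $\tau=(2\pi e(d+P_j))^{-m/2}$, it follows that
$$\int_{\{G_1+G_2>\tau\}}(G_1+G_2)\le2\int G_2+2\int_{\{G_1>\tau/2\}}G_1\le2(1-\nu)+2^r\Big(\frac{d+P_j}{d'+P_j}\Big)^{m(r-1)/2}.$$
The right side tends to zero in probability, which proves the lemma. ∎

*Proof of Lemma 4:* For positions $a\in\{1,\dots,M\}^n$, let $L(a)$ be the value of $L_{\{1,\dots,n\}}$ at the selected words and the observation $W$. Put
$$Z=M^{-n}\sum_aL(a).$$
This is the density of $(B,W)$ with respect to the law under which $W$ and all words are independent. In particular, $\mathbb E[1/Z]\le1$. The posterior probability that the tuple is hidden at $a$ is $M^{-n}L(a)/Z$.

Write $Z=Z_0+Z_1$, where $Z_0$ collects the tuples sharing no position with the hidden one. A tuple sharing exactly the positions in $S$ satisfies $\mathbb E[L(a)|o,W]=L_S$, with $L_\emptyset=1$. Hence
$$\mathbb E[Z_0]\le1,\qquad\mathbb E[Z_1|o,W]\le\sum_{S\ne\emptyset}L_S/M^{|S|}.$$
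By (15), $Z_1\to0$ in probability. For every $\delta>0$,
$$\mathbb E\big[(Z+1/Z-2)\,\mathbf 1\{Z_1\le\delta\}\big]\le2+\delta-2\Pr(Z_1\le\delta)\to\delta.$$
Since $Z+1/Z-2=(Z-1)^2/Z$, it follows that $Z\to1$ in probability. The total variation distance $\mathbb E(1-1/Z)^+$ therefore vanishes, which proves the first assertion.

Let $x^*$ be the average of a tuple drawn from the posterior given $(W,B)$. Let $x^\circ$ be a conditionally independent copy of $x$ given $W$ alone. Let $\mathcal E$ be any measurable set of pairs of vectors.

Restrict the sum $Z_0$ to tuples whose average $\bar x$ satisfies $(x,\bar x)\in\mathcal E$. The restricted sum has expectation at most $\Pr((x,x^\circ)\in\mathcal E)$. Thus, for $0<\delta<1$,
$$\Pr\big((x,x^*)\in\mathcal E\big)\le\Pr(Z<1-\delta\ \text{or}\ Z_1>\delta)+\frac{\Pr((x,x^\circ)\in\mathcal E)+\delta}{1-\delta}.$$
The laws of $(x,x^*)$ and $(x,x^\circ)$ are therefore within total variation distance $o(1)$.

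Both $x$ and $x^\circ$ have density $\gamma_Q$, so truncating $\|x-x^\circ\|^2$ at $8mQ$ changes its mean by $o(m)$. Consequently,
$$\mathrm{mmse}(x|W,B)=\tfrac12\mathbb E\|x-x^*\|^2\ge\tfrac12\mathbb E\|x-x^\circ\|^2-o(m)=\mathrm{mmse}(x|W)-o(m).$$
The second assertion now follows from (13). ∎

### D. Proof of Corollary 1

By unbiasedness, the errors $y-x$ and $\mathbb E[x|\theta_t]-x$ are orthogonal. The best convex combination of these two estimates gives $\mathrm{mmse}(x|\theta_t,y)\le m\,\varphi(\alpha(t),P)$. By (10),
$$I(x;y)\ge I(\theta_D;y)=I(x;\theta_D)-I(x;\theta_D|y)\ge m\int_D^\infty\frac{\chi(\alpha(t))}{2t^2}\,dt.\tag{17}$$
Lemma 2 then proves (3).

For sharpness, take $0\le C_0<R'<\Phi(R;P,D)$ and apply Theorem 3, with $K=K_0$, to hashed UVeQFed of rate $R'$. For large $m$, Theorem 1 forces the resulting class to satisfy $C(\mathcal H,D)>C_0$. Let $x$ be its capacity-achieving input, and let $y$ be the output of its tailored unbiased quantizer. Then $I(x;y)\le mR$, while $I(x;\theta_D)>mC_0$.

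By (10), the left side of (4) equals $m\int_0^\infty\frac{w(t)\alpha(t)}{2t^2}\,dt$, where $w(t)=\min\{t/(2P),1\}$.

For $t\le2P$, put $\mu=1-\sqrt{1-w}$. The inequality $\chi(\alpha)\ge2\mu\alpha-\mu^2(\alpha+P)$ gives $w\alpha\le\chi(\alpha)+P\mu^2$. For $t>2P$, the bound $\alpha\le t$ gives $\alpha\le\chi(\alpha)+\varphi(t,P)$. The two error terms contribute
$$\int_0^{2P}\frac{P\mu^2}{2t^2}\,dt+\int_{2P}^\infty\frac{\varphi(t,P)}{2t^2}\,dt=\frac{2\log2-1}4+\frac12\log\frac32=\frac12\log3-\frac14.$$
Letting $D\downarrow0$ in (17) completes the proof of (4). ∎

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] N. Shlezinger, M. Chen, Y. C. Eldar, H. V. Poor, and S. Cui, "UVeQFed: Universal vector quantization for federated learning," arXiv:2006.03262, 2020.

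[3] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, 1985.

[4] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

[5] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, 1996.

[6] R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[7] A. Reani and N. Merhav, "Universal quantization for separate encodings and joint decoding of correlated sources," arXiv:1411.3597, 2014.

[8] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

[9] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," in *Proc. ICML*, 2017.

[10] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," arXiv:2002.09268, 2020.

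[11] P. Mayekar, S. Jha, A. T. Suresh, and H. Tyagi, "Wyner–Ziv estimators for distributed mean estimation with side information and optimization," arXiv:2011.12160, 2020.

[12] A. T. Suresh, Z. Sun, J. H. Ro, and F. Yu, "Correlated quantization for distributed mean estimation and optimization," arXiv:2203.04925, 2022.

[13] H. Viswanathan and T. Berger, "The quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 43, no. 5, 1997.

[14] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[16] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

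[17] S. S. Pradhan, R. Puri, and K. Ramchandran, "$n$-channel symmetric multiple descriptions, Part I: $(n,k)$ source-channel erasure codes," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, 2004.

[18] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar, "vqSGD: Vector quantized stochastic gradient descent," in *Proc. AISTATS*, 2021.

[19] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 44, no. 2, 1998.

[20] C. A. Rogers, "Lattice coverings of space," *Mathematika*, vol. 6, 1959.

[21] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indagationes Mathematicae*, 1974.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[23] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, 1991.

[24] S. G. Bobkov and A. Marsiglietti, "Variants of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, no. 12, 2017.
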